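# Differentially Private Random Feature Models at the Interpolation Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel interpolation of $m$ noiseless samples can converge much faster than $m^{-1/2}$. Known guarantees for private kernel methods lose these rates, and the bound of Liao, Needell, Schaeffer and Xue for the private min-norm interpolator grows with the number of random features. We show that the interpolation rates survive privacy. We construct a pure $\epsilon_p$-differentially private estimator from random feature models. For every feature distribution and every unknown sampling measure, its error obeys a bound of the form known for min-norm interpolation, with $m$ replaced by $m\epsilon_p/\log^3 m$. Up to logarithms, the $L^2$ error is at most $(m\epsilon_p)^{-1/2}$ without distributional assumptions. It is at most $(m\epsilon_p)^{-1/2-\beta/(2d_0)}$ when the frequencies have tail exponent $\beta$ and the data fill an unknown smooth set of dimension $d_0$. Both exponents are optimal, even under approximate privacy. This estimator may take exponential time. A simpler version returns a single random feature model in expected polynomial time on typical data and attains the optimal pointwise exponent.

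## 1 Introduction

A model trained on personal records can disclose those records. Differential privacy (DP) [11] limits this risk by requiring that no single record have much effect on the distribution of the released model. The main statistical question is how much accuracy the requirement costs.

Random features [22] are well suited to private kernel learning. A kernel interpolator contains its training inputs explicitly, whereas random features are drawn independently of the data, so only their coefficients need protection. When the number $N$ of features exceeds the number $m$ of samples and the labels are exact, the natural non-private estimator is the min-norm interpolator.

Liao, Needell, Schaeffer and Xue [18] add isotropic Gaussian noise to this interpolator. They assume Gaussian frequencies of large variance, inputs with independent sub-gaussian coordinates in dimension $d\gtrsim\log m$, and $N\gtrsim m\log m$. Up to logarithms, their main theorem reads
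$$\|f-\hat f\|_{L^2(\mu)}\lesssim \frac{\|f\|_\rho}{m^{1/4}}+\frac{\sqrt N}{m^{1/4}\epsilon_p}. \tag{1}$$
The second term diverges because $N\ge m$. In addition, their sensitivity estimate holds only with high probability over the data.

Without privacy, the error of interpolation is controlled by the *power function*, which measures how well the samples determine a function at a new point. For smooth kernels it can decay faster than any power of $m$. We prove that the power function also controls the error of a private estimator, with no additive term of the kind in (1).

### 1.1 Contributions

1. We give a mechanism that adds Gaussian noise to a shrunken min-norm interpolator, with a covariance that shrinks in the directions determined by the data. It is pure $\epsilon_p$-DP for all datasets and all features (Theorem 3).

2. We prove a generalization bound for every feature distribution $\rho$ and sampling measure $\mu$ (Theorem 4). If $0<\lambda\le1$ and $N\ge m/\lambda$, then with high probability
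$$\int\frac{|f-\hat f|^2}{P_n+\lambda}\,d\mu\lesssim\frac{\|f\|_\rho^2}{n},\qquad n\asymp\frac{m\epsilon_p}{\log^3(m/\lambda)}.$$
Here $P_n\le 1$ is the median squared power function of $n$ samples, with ridge parameter $\lambda$. The estimator does not know $\mu$. For $\lambda=1$ this replaces (1) by $\tilde O(\|f\|_\rho/\sqrt{m\epsilon_p})$, assuming only $N\ge m$. Smaller $\lambda$ gives faster rates (Corollary 9).

3. The estimator of Theorem 4 combines several random feature models nonlinearly. We also analyze a plain average, which is an ordinary random feature model and can be computed efficiently on typical data (Theorem 10).

4. We prove lower bounds that match the exponents of Corollary 9 and the pointwise exponent of Theorem 10 (Theorem 11).

### 1.2 Related work

**DP kernel and random feature models.** Private learning with random features goes back to [8]. For squared loss, Arora et al. [2] obtain the dimension-free excess risk $\tilde O(m^{-1/2}+(m\epsilon_p)^{-2/3})$; excess risk corresponds to the square of our error. Lee, Park and Ahn [16] obtain minimax rates under eigenvalue decay with noisy responses. Bombari and Mondelli [4] analyze private gradient descent for over-parametrized random features when $d\ll m\ll d^{3/2}$. Chen et al. [9] give dimension-free guarantees for improper estimators. To our knowledge, no earlier bound for private regression over an infinite-dimensional kernel class gives $L^2$ error below order $m^{-1/2}$.

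**Privacy and interpolation.** Asi et al. [3] show that interpolation alone does not improve the worst-case privacy term in convex optimization, and obtain fast rates under growth conditions. We assume no growth condition and no lower bound on eigenvalues.

**Techniques.** Our sampler is an exponential mechanism [21]. It draws on posterior sampling [10, 19, 24], amplification by subsampling [14], and noise shaped by the data covariance [5, 6]. Its matrix update is a block form of Shor's space dilation [23], written with shorted operators [1]. The analysis uses the telescoping argument for exponential weights [7] and a sequential coupling in the style of Marton [20]. The rule that combines noise scales is a form of Lepski's method [12, 17]. Power functions and local polynomial reproduction are classical [25].

### 1.3 Paper Organization

Section 2 fixes the setting. Section 3 contains the algorithms, their guarantees and the lower bounds. Section 4 discusses limitations. Three auxiliary estimates are proved in the Appendix.

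## 2 Preliminaries

### 2.1 Notation

We write $[k]=\{1,\dots,k\}$, $\|\cdot\|$ for the Euclidean norm, $\preceq$ for the semidefinite order, and $\log_+=\max(\log,0)$. A Bernoulli($p$) subset contains each element independently with probability $p$. Constants $c,C>0$ are universal unless stated otherwise.

### 2.2 Differential Privacy

Two datasets of $m$ records are *neighbors* if they differ in one position.

**Definition 1.** A mechanism $\mathcal M$ is $(\epsilon_p,\delta_p)$-DP if
$$\mathbb P(\mathcal M(D)\in F)\le e^{\epsilon_p}\,\mathbb P(\mathcal M(D')\in F)+\delta_p$$
for all neighbors $D,D'$ and all events $F$. It is (pure) $\epsilon_p$-DP if this holds with $\delta_p=0$.

Throughout, $0<\epsilon_p\le1$.

### 2.3 Random Feature Model

Let $\rho$ be any probability measure on $\mathbb R^d$. The class $\mathcal F(\rho)$ consists of the functions
$$f(x)=\operatorname{Re}\,\mathbb E_{\omega\sim\rho}\big[\alpha(\omega)e^{i\langle\omega,x\rangle}\big],\qquad \alpha\in L^2(\rho),$$
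and $\|f\|_\rho$ is the smallest $L^2(\rho)$ norm of such an $\alpha$. In particular $|f|\le\|f\|_\rho$. The complex targets of [18] are covered by estimating the real and imaginary parts separately, each with half the privacy budget.

Draw $\omega_1,\dots,\omega_N$ independently from $\rho$, and define the unit vector
$$\phi(x)=N^{-1/2}\big(\cos\langle\omega_k,x\rangle,\ \sin\langle\omega_k,x\rangle\big)_{k\in[N]}\in\mathbb R^{2N}.$$
A random feature model is a function $\langle w,\phi(x)\rangle=\operatorname{Re}\sum_kc_ke^{i\langle\omega_k,x\rangle}$, where $\|w\|^2=N\|c\|^2$. The frequencies are public.

### 2.4 Power Function

For $X=(x_1,\dots,x_n)$ and $\lambda\ge0$, the squared power function is
$$P_X(x)=\min_{a\in\mathbb R^n}\Big\{\mathbb E_{\omega\sim\rho}\Big|e^{i\langle\omega,x\rangle}-\sum_ja_je^{i\langle\omega,x_j\rangle}\Big|^2+\lambda\|a\|^2\Big\}\le1. \tag{2}$$
Let $P_n(x)$ be the smallest median of $P_X(x)$ when $X\sim\mu^n$, and put
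$$H(x)=P_n(x)+\lambda .$$

The non-private benchmark is as follows. Take $\lambda=0$, and let $f_j$ be the min-norm interpolator of $f$ in $\mathcal F(\rho)$ at $X_j=(x_1,\dots,x_j)$. The increments $f_{j+1}-f_j$ are orthogonal and have squared norms $|f(x_{j+1})-f_j(x_{j+1})|^2/P_{X_j}(x_{j+1})$, with $0/0=0$. Therefore
$$\frac1n\sum_{j=0}^{n-1}\mathbb E\int\frac{|f-f_j|^2}{P_{X_j}}\,d\mu\le\frac{\|f\|_\rho^2}{n}. \tag{3}$$
The same orthogonality underlies the rates for greedy interpolation in [26]. Our main theorem is a private counterpart of (3).

## 3 Main Results

### 3.1 Algorithm

The inputs are a bound $B$ on the norm of the target, a number $\lambda\in(0,1]$, and positive integers $\Lambda$ and $R$. Set
$$n=\Big\lfloor\frac{m\epsilon_p}{20000\,R\Lambda^2}\Big\rfloor,\qquad p=\frac{\epsilon_p}4,\qquad b=\Big\lceil\frac{2n}p\Big\rceil,\qquad J=16\Lambda b .$$
If $n=0$ we return the zero function. Otherwise $b\le 9n/\epsilon_p$, and so
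$$pJ\ge32\Lambda n,\qquad 126\,\Lambda RJ\le m. \tag{4}$$

The basic sampler acts on a batch of $3J$ records $(x_j,y_j)$. Divide $[3J]$ into consecutive *groups*: first $16\Lambda$ groups of size $b$, which cover $[J]$, and then $2J$ singletons. Put
$$\psi_j=(\phi(x_j),\sqrt\lambda\,\mathbf e_j)\in\mathbb R^{2N}\times\mathbb R^{3J},$$
and identify $\phi(x)$ with $(\phi(x),0)$. The $\psi_j$ are linearly independent, so any labels can be interpolated.

For a positive definite matrix $A$ and a subspace $V$, define
$$A[V]=\Psi(\Psi^\top A^{-1}\Psi)^{-1}\Psi^\top,$$
where the columns of $\Psi$ form a basis of $V$, and $A[\{0\}]=0$. For $S\subseteq[3J]$, define $A_S$ by starting from $A=I$ and performing, for each group $\mathcal G$ in order,
$$A\leftarrow A+A[V],\qquad V=\operatorname{span}\{\psi_j:j\in S\cap\mathcal G\}. \tag{5}$$
If $A^{-1}$ is viewed as a covariance, (5) halves the variance of every linear functional in $V$. Exact interpolation would reduce that variance to zero.

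Let $w_S^\sharp$ be the min-norm solution of $\langle w,\psi_j\rangle=y_j$, $j\in S$, and put
$$w_S=(I-A_S^{-1})w_S^\sharp,\qquad G_S=\langle w_S,w_S^\sharp\rangle .$$
For a scale $t>0$ and $i\le 3J$, define a distribution on subsets of $[i]$ by
$$\pi_i(S)=\frac1{Z_i}\,p^{|S|}(1-p)^{i-|S|}\exp\Big(-\frac{G_S}{2t^2}\Big), \tag{6}$$
where $Z_i$ is the normalizing constant.

> **Algorithm 1** (one private model at scale $t$, from a batch of $3J$ records)
>
> 1. Draw $\tau$ uniformly from $\{2J,\dots,3J-1\}$, and draw $S\sim\pi_\tau$.
> 2. Draw $\hat w\sim\mathcal N(w_S,\,t^2A_S^{-1})$.
> 3. Release only the model $g(x)=\langle\hat w,\phi(x)\rangle$.

A small scale adds little noise, but it makes (6) discard records that are hard to fit. The best scale therefore depends on the test point, and the next algorithm combines a range of scales. Write $\Pi_I$ for the nearest-point map onto an interval $I$.

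> **Algorithm 2** (private estimator)
>
> 1. Set $R=600\Lambda$ and $t_\ell=20B\,2^{-\ell}$ for $\ell=0,\dots,\Lambda$.
> 2. Run Algorithm 1 $R$ times at each scale $t_\ell$. All runs use disjoint batches at fixed positions, which is possible by (4).
> 3. Given $x$, let $u_\ell(x)$ and $v_\ell(x)$ be the $(R/10)$-th smallest and $(R/10)$-th largest predictions at scale $t_\ell$. Put $I_\ell(x)=[u_\ell(x)-t_\ell\sqrt\lambda,\ v_\ell(x)+t_\ell\sqrt\lambda]$.
> 4. Return $\hat f(x)=\Pi_{[-B,B]}\circ\Pi_{I_0(x)}\circ\cdots\circ\Pi_{I_\Lambda(x)}(0)$.

### 3.2 Privacy Guarantee

Adding one record to $S$ affects every later update in (5). Nevertheless, the final matrix can only increase, and its determinant exactly doubles.

**Lemma 2.** For $S\subseteq S'\subseteq[3J]$:

- (a) $I\preceq A_S\preceq A_{S'}$;
- (b) $\det A_S=2^{|S|}$;
- (c) $A_Sz=z$ whenever $z\perp\psi_j$ for all $j\in S$.

*Proof.* We have $z^\top A[V]z=\min\{u^\top Au:\ u-z\perp V\}$. Hence $A[V]$ is positive semidefinite, is nondecreasing in both $A$ and $V$, and vanishes on $V^\perp$. Induction over the groups gives (a) and (c).

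If $\Pi$ is the orthogonal projection onto $A^{-1/2}V$, then
$$A+A[V]=A^{1/2}(I+\Pi)A^{1/2}. \tag{7}$$
Each update thus multiplies the determinant by $2^{\dim V}$, which gives (b). ∎

By (c), any vector $w^\circ$ that interpolates the labels in $S$ can replace $w_S^\sharp$ in the definitions of $w_S$ and $G_S$. Consequently
$$w_S-w^\circ=-A_S^{-1}w^\circ,\qquad 0\le G_S\le\|w^\circ\|^2. \tag{8}$$
Completing the square also gives
$$Q_S(w):=G_S+(w-w_S)^\top A_S(w-w_S)=\|w\|^2+(w-w^\circ)^\top(A_S-I)(w-w^\circ). \tag{9}$$

**Theorem 3 (Privacy).** For every choice of features and parameters, Algorithms 1 and 2 are $\epsilon_p$-DP on arbitrary datasets.

*Proof.* Fix $\tau$. By Lemma 2(b), the density of $\hat w$ is proportional to
$$\nu(w)=\sum_{S\subseteq[\tau]}\theta^{|S|}e^{-Q_S(w)/(2t^2)},\qquad \theta=\frac{\sqrt2\,p}{1-p}\le\frac{\epsilon_p}2 .$$
Records after position $\tau$ are not used. For $j\le\tau$, let $\nu_j$ be the part of the sum with $j\notin S$. It does not depend on record $j$.

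Apply (9) with a vector $w^\circ$ that interpolates the whole batch. Lemma 2(a) gives $Q_{S\cup\{j\}}\ge Q_S$, and therefore
$$\nu_j\le\nu\le(1+\theta)\nu_j .$$
These inequalities hold with the same $\nu_j$ after record $j$ is replaced. The ratio of the two normalized densities is thus at most $(1+\theta)^2\le e^{\epsilon_p}$. Averaging over $\tau$ proves the claim for Algorithm 1. In Algorithm 2 each record enters at most one run, and the remaining steps are post-processing. ∎

### 3.3 Generalization Error

**Assumption 1.** The inputs $x_j$ are drawn independently from a probability measure $\mu$, independently of the features, and $y_j=f(x_j)$. For some $B_0>0$ and $\delta\in(0,1)$,
$$\|f\|_\rho\le B_0\le B,\qquad N\ge\frac m\lambda,\qquad \Lambda\ge\log\frac{8mB^2}{\lambda\delta B_0^2},\qquad n\ge1 .$$

The algorithms do not use $B_0$. Taking $B_0=\|f\|_\rho$ below shows that a crude bound $B$ costs only logarithmic factors.

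**Theorem 4 (Generalization Error Bound).** Under Assumption 1, with probability at least $1-\delta$ the output of Algorithm 2 satisfies
$$\int\frac{|f-\hat f|^2}{P_n+\lambda}\,d\mu\le\frac{CB_0^2}{n},\qquad\text{where } n\ge\frac{c\,m\epsilon_p}{\Lambda^3}.$$
In particular,
$$\|f-\hat f\|_{L^2(\mu)}\le CB_0\sqrt{\frac{\|P_n\|_{L^\infty(\mu)}+\lambda}{n}} .$$

The proof treats one scale $t$ at a time. For an unweighted random subset, the prediction at $x$ has variance $O(t^2H(x))$. Under the weighted law (6), we show that this remains true and that the bias is no larger than the noise, outside a set of test points of measure $O(B_0^2/(\Lambda nt^2))$. Algorithm 2 then pays $O(t^2H(x))$ for the largest scale $t$ that fails at $x$, and we sum over scales.

For one run of Algorithm 1, define
$$h_S(x)=\phi(x)^\top A_S^{-1}\phi(x)+\lambda,\qquad r_S(x)=\langle w_S,\phi(x)\rangle-f(x).$$
Given the features, the batch and $S$,
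$$g(x)-f(x)=r_S(x)+t\sqrt{h_S(x)-\lambda}\;\xi,\qquad\xi\sim\mathcal N(0,1). \tag{10}$$
The first two lemmas handle the randomness of the features and are proved in the Appendix.

**Lemma 5 (Approximation).** There is $w_f\in\mathbb R^{2N}$, depending on $f$ and the features but not on the inputs, such that the following hold with $\Delta=f-\langle w_f,\phi(\cdot)\rangle$.

- (a) $\|w_f\|^2\le3B_0^2$ with probability at least $1-e^{-\Lambda}$.
- (b) For each fixed probability measure $\nu$, we have $\|\Delta\|_{L^2(\nu)}^2\le\lambda B_0^2/(3J)$ with probability at least $1-2e^{-\Lambda}$.
- (c) $\mathbb E\,\Delta(x)^2\le\lambda B_0^2$ for every $x$.

Let $S'$ be a Bernoulli($p/2$) subset of $[J]$, independent of $x_1,\dots,x_J$. Given the features, call $x$ *regular* if $\mathbb E\,h_{S'}(x)\le6H(x)$, where the expectation is over $S'$ and these inputs.

**Lemma 6 (Unweighted variance).** Each fixed $x$ is regular with probability at least $1-e^{-\Lambda}$ over the features.

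Call the features *good* if the bounds of Lemma 5(a) and (b) hold with $\nu=\mu$. The vector $w^\circ=\big(w_f,(\Delta(x_j)/\sqrt\lambda)_{j\le3J}\big)$ interpolates the whole batch. Put $W=\|w^\circ\|^2$. By (8), the Cauchy–Schwarz inequality and $A_S^{-1}\preceq I$,
$$e^{-W/(2t^2)}\le Z_i\le1,\qquad |r_S(x)|\le\sqrt{W\,h_S(x)}+|\Delta(x)|. \tag{11}$$
In Lemmas 7 and 8 we condition on good features, so that $\mathbb EW\le4B_0^2$.

We also need the effect of a singleton update. Let $j>J$ and $S\subseteq[j-1]$. By Lemma 2(c), the vector $(0,\mathbf e_j)$ is fixed by $A_S$ and is orthogonal to $w_S$. Hence $\psi_j^\top A_S^{-1}\psi_j=h_S(x_j)$ and $\langle w_S,\psi_j\rangle-y_j=r_S(x_j)$. It follows that
$$A_{S\cup\{j\}}=A_S+\frac{\psi_j\psi_j^\top}{h_S(x_j)},\qquad G_{S\cup\{j\}}=G_S+\frac{r_S(x_j)^2}{2h_S(x_j)}. \tag{12}$$
The second identity comes from minimizing $Q_{S\cup\{j\}}(w)=Q_S(w)+(\langle w,\psi_j\rangle-y_j)^2/h_S(x_j)$.

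**Lemma 7 (Bias).** For a run at scale $t$,
$$\int\mathbb E\min\Big\{1,\frac{r_S(x)^2}{t^2h_S(x)}\Big\}\,d\mu(x)\le\frac{10B_0^2}{pJt^2}.$$

*Proof.* For $2J\le i<3J$ and $S\subseteq[i]$, put $u_{i,S}=r_S(x_{i+1})^2/(t^2h_S(x_{i+1}))$. By (12),
$$Z_{i+1}/Z_i=1-p\,\mathbb E_{S\sim\pi_i}\big[1-e^{-u_{i,S}/4}\big].$$
We have $1-e^{-u/4}\ge\frac15\min(1,u)$ for $u\ge0$. Taking logarithms, summing, and using (11) gives
$$\frac p5\sum_{i=2J}^{3J-1}\mathbb E_{S\sim\pi_i}\min(1,u_{i,S})\le\log\frac{Z_{2J}}{Z_{3J}}\le\frac W{2t^2}.$$
The law $\pi_i$ and the functions $r_S,h_S$ for $S\subseteq[i]$ depend only on the first $i$ records, and $x_{i+1}\sim\mu$ is independent of them. Take expectations and recall that $\tau$ is uniform on these $J$ indices. ∎

**Lemma 8 (Variance).** A run at scale $t$ can be coupled with a Bernoulli($p/2$) subset $S'\subseteq[J]$, independent of $x_1,\dots,x_J$, so that
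$$\mathbb P(S'\not\subseteq S)\le\frac{2B_0^2}{t^2},\qquad \int\mathbb P\big(h_S(x)>3h_{S'}(x)\big)\,d\mu(x)\le\frac{8B_0^2}{pJt^2}.$$

*Proof.* Fix $\tau$, and let $\sigma_j=\mathbf 1\{j\in S\}$. Let $\mathbb P$ be the joint law of the inputs and the $\sigma_j$. Let $\mathbb P_0$ be the law with the same input distribution under which $S$ is an independent Bernoulli($p$) subset of $[\tau]$. By (11), $d\mathbb P/d\mathbb P_0\le e^{W/(2t^2)}$, so
$$\mathrm{KL}(\mathbb P\|\mathbb P_0)\le2B_0^2/t^2 .$$

Reveal first all of $x_1,\dots,x_J$, which have the same law under both measures. Then reveal $\sigma_j$ at steps $j=1,\dots,J$, and $(x_j,\sigma_j)$ at steps $j=J+1,\dots,2J$. Let $K_j$ be the expected conditional relative entropy of step $j$. The chain rule gives $\sum_{j\le2J}K_j\le2B_0^2/t^2$.

For any two laws $\mathbb Q,\mathbb Q_0$ and any event $F$, the variational formula for relative entropy, applied to $-\mathbf 1_F$, gives
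$$\mathrm{KL}(\mathbb Q\|\mathbb Q_0)\ge-\mathbb Q(F)-\log\big(1-(1-e^{-1})\mathbb Q_0(F)\big)\ge\tfrac12\mathbb Q_0(F)-\mathbb Q(F). \tag{13}$$

*Step 1: the coupling.* For $j\le J$, let $p_j=\mathbb P(\sigma_j=1\mid x_1,\dots,x_J,\sigma_1,\dots,\sigma_{j-1})$. Generate $x_1,\dots,x_J$ and independent uniform variables $U_1,\dots,U_J$ on $[0,1]$. Set
$$\sigma_j=\mathbf 1\{U_j\le p_j\},\qquad S'=\{j\le J:U_j\le p/2\}.$$
Generate all remaining variables from their conditional law under $\mathbb P$ given $(x_j,\sigma_j)_{j\le J}$, with no further use of the $U_j$. Then $S'$ has the required law, and (13) gives
$$\mathbb E|S'\setminus S|=\sum_{j\le J}\mathbb E(p/2-p_j)_+\le\sum_{j\le J}K_j. \tag{14}$$
This proves the first claim.

*Step 2: few selected records have large variance.* For $i\ge J$, put $S_i=S\cap[i]$ and $\mathcal B_i=\{x:h_{S_i}(x)>3h_{S'}(x)\}$. The sets $\mathcal B_i$ decrease with $i$. We claim that
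$$\#\{j\in S:\ j>J,\ x_j\in\mathcal B_{j-1}\}\le2|S'\setminus S|. \tag{15}$$

Let $\gamma_k(A)$ be the ordered eigenvalues of $A_{S'}^{-1/2}AA_{S'}^{-1/2}$, and define
$$\Phi(A)=\sum_k\log_+\frac1{\gamma_k(A)}=\sum_k\log_+\gamma_k(A)-\sum_k\log\gamma_k(A).$$
This potential is nonnegative and nonincreasing in $A$. Since $A_{S\cap S'}\preceq A_{S'}$, Lemma 2 gives
$$\Phi(A_{S_J})\le\Phi(A_{S\cap S'})=|S'\setminus S|\log2 .$$

Consider the update (12) at an index counted in (15). No eigenvalue decreases, and the sum of the eigenvalues increases by $h_{S'}(x_j)/h_{S_{j-1}}(x_j)<1/3$. Since $\log_+$ is $1$-Lipschitz, $\sum_k\log_+\gamma_k$ increases by at most $1/3$. Meanwhile $\sum_k\log\gamma_k$ increases by exactly $\log2$. So $\Phi$ falls by at least $\log2-\frac13>\frac12\log2$, which proves (15).

*Step 3: passing to $\mu$.* Let $J<j\le2J$, and condition on the past, including the $U_i$. This fixes $\mathcal B_{j-1}$, and the $U_i$ do not alter the conditional law of $(x_j,\sigma_j)$. The event $\{\sigma_j=1,\ x_j\in\mathcal B_{j-1}\}$ has probability $p\,\mu(\mathcal B_{j-1})$ under $\mathbb P_0$. By (13), (14) and (15),
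$$\frac p2\sum_{j=J+1}^{2J}\mathbb E\,\mu(\mathcal B_{j-1})\le2\,\mathbb E|S'\setminus S|+\sum_{j=J+1}^{2J}K_j\le\frac{4B_0^2}{t^2}.$$
Each of these $J$ sets contains $\mathcal B_\tau=\{h_S>3h_{S'}\}$. Fubini's theorem and averaging over $\tau$ finish the proof. ∎

*Proof of Theorem 4.* Fix good features. The runs of Algorithm 1 are then independent. For a run at scale $t_\ell$, coupled as in Lemma 8, put
$$q_\ell(x)=\mathbb P\big(r_S(x)^2>t_\ell^2h_S(x)\big)+\mathbb P\big(h_S(x)>3h_{S'}(x)\big).$$
Lemmas 7 and 8 and (4) give
$$t_\ell^2\int q_\ell\,d\mu\le\frac{B_0^2}{\Lambda n}. \tag{16}$$
Call level $\ell$ *reliable at $x$* if $q_\ell(x)\le0.01$. Fix a regular $x$ and omit it from the notation. Markov's inequality gives $\mathbb P(h_{S'}>600H)\le0.01$.

*Reliable levels.* If $r_S^2\le t_\ell^2h_S$ and $\xi\ge1$, then (10) gives $g+t_\ell\sqrt\lambda\ge f$. At a reliable level this has probability at least $0.99\cdot0.158>0.15$. The same holds for $g-t_\ell\sqrt\lambda\le f$.

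Since $\mathbb P(|\xi|>3)<0.003$, we also have $|g-f|\le4t_\ell\sqrt{1800H}\le170\,t_\ell\sqrt H$ with probability more than $0.95$. Apply Hoeffding's inequality to each of these three events over the $R$ runs. Except with probability $3e^{-R/200}$,
$$f\in I_\ell\subseteq\big[f-171t_\ell\sqrt H,\ f+171t_\ell\sqrt H\big]. \tag{17}$$

*Level zero.* Whether or not this level is reliable, $t_0\ge20B_0$ gives $\mathbb P(S'\not\subseteq S)\le0.005$ and $\mathbb P(W>t_0^2)\le0.01$. If $S'\subseteq S$, then $h_S\le h_{S'}$. So (10) and (11) give $|g-f|\le4t_0\sqrt{600H}+|\Delta|$ with probability more than $0.95$. Except with probability $e^{-R/200}$,
$$\sup_{y\in I_0}|y-f|\le171t_0\sqrt H+|\Delta|. \tag{18}$$

*Combining the levels.* Suppose that (18) holds and that (17) holds at every reliable level. Projection onto an interval containing $f$ does not increase the distance to $f$. There are three cases.

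- If every level is reliable, then $|\hat f-f|\le171t_\Lambda\sqrt H$.
- If the first unreliable level is $\ell\ge1$, then $|\hat f-f|\le171t_{\ell-1}\sqrt H=342t_\ell\sqrt H$.
- If level zero is unreliable, then $|\hat f-f|$ is at most the right side of (18).

In every case,
$$\frac{|\hat f-f|^2}{H}\le C\Big(t_\Lambda^2+\sum_{\ell=0}^\Lambda t_\ell^2q_\ell+\frac{\Delta^2}\lambda\Big). \tag{19}$$
We have $t_\Lambda^2\le400B^2e^{-\Lambda}\le50B_0^2/m$. By (16) and Lemma 5(b), the right side of (19) has integral at most $CB_0^2/n$.

*Exceptional points.* Let $F$ be the random set of $x$ at which (19) fails. A regular $x$ lies in $F$ with probability at most $(3\Lambda+4)e^{-3\Lambda}\le e^{-\Lambda}$. Averaging over the features and using Lemma 6,
$$\mathbb E\big[\mu(F)\,\mathbf 1\{\text{good features}\}\big]\le2e^{-\Lambda}.$$
The features fail to be good with probability at most $3e^{-\Lambda}\le\delta/2$. Hence, with probability at least $1-\delta$, they are good and $\mu(F)\le4e^{-\Lambda}/\delta$. Since $|\hat f-f|^2/H\le4B^2/\lambda$ everywhere, the set $F$ contributes at most $2B_0^2/m$ to the integral. ∎

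Explicit rates follow from bounds on $P_n$.

**Assumption 2.** For some $\beta>0$, we have $\rho(\|\omega\|>u)\le C_\rho u^{-\beta}$ for all $u\ge1$. The measure $\mu$ is the law of $\Gamma(v)$, where $\Gamma:[0,1]^{d_0}\to\mathbb R^d$ is smooth up to the boundary and $v$ has a density bounded below by a positive constant on $[0,1]^{d_0}$.

**Corollary 9 (Rates).** Let $\|f\|_\rho\le B$. Run Algorithm 2 with $N\ge m/\lambda$ and $\Lambda=\lceil\log(8m/(\lambda\delta))\rceil$. Each of the following holds with probability at least $1-\delta$.

(a) For any $\rho$ and $\mu$, with $\lambda=1$,
$$\|f-\hat f\|_{L^2(\mu)}\le CB\Big(\frac{\log^3(8m/\delta)}{m\epsilon_p}\Big)^{1/2}.$$

(b) Under Assumption 2, with $\lambda=m^{-\kappa}$ for any fixed $\kappa\ge\beta/d_0$,
$$\|f-\hat f\|_{L^2(\mu)}\le C'B\Big(\frac{\log^3(8m/\delta)}{m\epsilon_p}\Big)^{\frac12+\frac\beta{2d_0}}.$$
The constant $C'$ depends only on $\kappa$ and the quantities in Assumption 2.

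*Proof.* If $n=0$, both bounds follow from $|f|\le B$. Otherwise apply Theorem 4 with $B_0=B$. For (a), use $P_n\le1$. For (b), Lemma 12 in the Appendix gives $P_n\le C'(n^{-\beta/d_0}+\lambda)$ on the support of $\mu$, and $\lambda\le n^{-\beta/d_0}$. ∎

The choice $\kappa=\beta$ works for every $d_0$, so the estimator adapts to the unknown set and to its dimension. For a Matérn kernel of Sobolev order $s>d/2$ we have $\beta=2s-d$, and the exponent for $d_0=d$ is $s/d$. The Gaussian frequencies of [18] satisfy the tail condition for every $\beta$. For them, under Assumption 2, every polynomial rate is attained with polynomially many features.

### 3.4 Computational Guarantee

The law (6) can be sampled by rejection: propose a Bernoulli($p$) subset and accept it with probability $e^{-G_S/(2t^2)}$. A trial takes a number of arithmetic operations polynomial in $m$, $N$ and $d$. The expected number of trials is at most $e^{W/(2t^2)}$. This can be exponential at the small scales of Algorithm 2, but it is less than $2$ when $W\le t^2$.

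**Theorem 10 (A single random feature model).** Let Assumption 1 hold with $B_0=B$ and any $R\ge1$. Let $\bar f$ be the average of $R$ runs of Algorithm 1 at scale $t=2B$ on disjoint batches. Then $\bar f$ is an $\epsilon_p$-DP random feature model.

There is an event $\mathcal E$, determined by the features and inputs, with $\mathbb P(\mathcal E)\ge1-\delta$, on which each run needs fewer than two trials in expectation. Moreover,
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,|f(x)-\bar f(x)|^2\big]\le CB^2\big(P_n(x)+\lambda\big)\quad\text{for every }x,$$
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\int\frac{|f-\bar f|^2}{P_n+\lambda}\,d\mu\Big]\le CB^2\Big(\frac1R+\frac1n\Big).$$

*Proof.* Privacy follows from Theorem 3 and the disjointness of the batches. Let $\mathcal E$ be the event that the features are good and $W\le t^2$ in every batch. Apply Lemma 5(b) to $\mu$ and, conditionally on the inputs, to the empirical measure of each batch. This gives $\mathbb P(\mathcal E^c)\le(2R+3)e^{-\Lambda}\le\delta$.

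Condition on the features and fix $x$. For one run, let $\chi=\mathbf 1\{W\le t^2\}$ and $Y=\chi\,(g(x)-f(x))$. On $\mathcal E$, the error $\bar f(x)-f(x)$ equals the average $\bar Y$ of $R$ independent copies of $Y$. By (10) and (11),
$$\mathbb E\bar Y^2\le\mathbb EY^2\le3t^2\,\mathbb E[\chi h_S]+2\Delta^2 .$$

When $\chi=1$, the law (6) has density at most $e^{1/2}$ relative to a Bernoulli($p$) subset. Such a subset can be coupled to contain a Bernoulli($p/2$) subset of $[J]$. Hence $\mathbb E[\chi h_S]\le10H$ at regular points, while $h_S\le2$ at all points. Averaging over the features with Lemmas 5(c) and 6, and using $e^{-\Lambda}\le\lambda$, proves the first bound.

For the second, let $q(x)$ be the integrand in Lemma 7. When $\chi=1$, (11) gives $|r_S|\le\min(|r_S|,t\sqrt{h_S})+|\Delta|$. At a regular point, the Cauchy–Schwarz inequality therefore gives $(\mathbb EY)^2\le20t^2Hq+2\Delta^2$. Thus
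$$\frac{\mathbb E\bar Y^2}{H}\le\frac{30t^2}R+20t^2q+\frac{4\Delta^2}\lambda .$$
At other points the left side is at most $(6t^2+2\Delta^2)/\lambda$. Integrate over $x$ and over good features. Lemmas 5(b), 6 and 7, together with (4) and $e^{-\Lambda}\le\lambda/m$, give the claim. ∎

With $\lambda=1$ and $R\asymp\sqrt{m\epsilon_p}$, the $L^2$ error is $\tilde O(B(m\epsilon_p)^{-1/4})$ for all $\rho$ and $\mu$. For fixed $\epsilon_p$, this is the order of the non-private term in (1). Under Assumption 2, with $R=1$ and $\lambda$ as in Corollary 9(b), the error at each point of the support is $\tilde O(B(m\epsilon_p)^{-\beta/(2d_0)})$.

### 3.5 Optimality

The following bounds apply to all estimators, including those that know $\mu$.

**Theorem 11 (Lower bounds).** Let $m\epsilon_p\ge1$ and $\delta_p\le\epsilon_p$. In each case below, for every $(\epsilon_p,\delta_p)$-DP estimator $\tilde f$, there is a target with $\|f\|_\rho\le B$ for which the stated inequality holds with probability at least $1/4$.

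- (a) For $\rho=\mathcal N(0,\sigma^2I_d)$ and a suitable two-point measure $\mu$, we have $\|f-\tilde f\|_{L^2(\mu)}\ge cB(m\epsilon_p)^{-1/2}$.
- (b) For $\rho$ with density proportional to $(1+\|\omega\|^2)^{-(d+\beta)/2}$ and $\mu$ uniform on $[0,1]^{d_0}\times\{0\}^{d-d_0}$, we have $\|f-\tilde f\|_{L^2(\mu)}\ge c'B(m\epsilon_p)^{-1/2-\beta/(2d_0)}$.
- (c) In the setting of (b), we have $|f(0)-\tilde f(0)|\ge c'B(m\epsilon_p)^{-\beta/(2d_0)}$.

The constant $c'$ depends only on $d$ and $\beta$.

*Proof.* Suppose that $\mu(f\ne0)\le1/(6m\epsilon_p)$. With common inputs, the datasets for $f$ and $-f$ differ in at most $1/(6\epsilon_p)$ records in expectation. Changing one record moves the output law by at most $e^{\epsilon_p}-1+\delta_p\le3\epsilon_p$ in total variation. The two output laws are therefore within $1/2$ of each other.

For any seminorm $|\cdot|_*$, the events $|\tilde f-f|_*<|f|_*$ and $|\tilde f+f|_*<|f|_*$ are disjoint. So for one of the targets $\pm f$, the error is at least $|f|_*$ with probability at least $1/4$. It remains to choose $f$.

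For (a), choose $z_0,z_1$ with $\mathbb E\cos\langle\omega,z_1-z_0\rangle=1/2$. Give $z_1$ mass $1/(6m\epsilon_p)$ and $z_0$ the rest. The choice $\alpha=B(e^{-i\langle\omega,z_1\rangle}-\frac12e^{-i\langle\omega,z_0\rangle})$ gives $\|f\|_\rho\le B$, $f(z_0)=0$ and $f(z_1)=3B/4$.

For (b) and (c), let $\varphi$ be a smooth real function supported in $[-1,1]^d$ and equal to $1$ on $[-\frac12,\frac12]^d$. Write $\varphi(x)=\int\hat\varphi(\zeta)e^{i\langle\zeta,x\rangle}d\zeta$. Put $s=(6m\epsilon_p)^{-1/d_0}\le1$ and $f(x)=c_1Bs^{\beta/2}\varphi(x/s)$. Take $\alpha$ to be the Fourier transform of $f$ divided by the density of $\rho$. Then
$$\|f\|_\rho^2\le C_{d,\beta}\,c_1^2B^2\int|\hat\varphi(\zeta)|^2\,(s^2+\|\zeta\|^2)^{(d+\beta)/2}\,d\zeta\le B^2$$
for small enough $c_1$. Moreover, $\mu(f\neq0)\le s^{d_0}$, $f(0)=c_1Bs^{\beta/2}$, and $\|f\|_{L^2(\mu)}\ge c_1Bs^{\beta/2}(s/2)^{d_0/2}$. ∎

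## 4 Discussion

For noiseless data, pure differential privacy preserves the power function bound for interpolation, at the cost of reducing the sample size from $m$ to $m\epsilon_p$ and of logarithmic factors. The resulting exponents are optimal in the worst case and for Matérn kernels. We do not claim optimality for every individual pair $(\rho,\mu)$.

Several questions remain. We do not know whether the $L^2$ rate of Theorem 4 can be attained in polynomial time; Theorem 10 with $R=1$ loses a factor $\sqrt n$ in that norm. The logarithmic factors are not known to be sharp. Our constants are large, and we have not tested the method numerically. Finally, the privacy guarantee covers the released model but not the running time of the rejection sampler.

## Appendix

We use two standard concentration inequalities. First, if $Y_1,\dots,Y_N$ are i.i.d. in $[0,Y_*]$, then $\mathbb Ee^{Y_1/Y_*}\le\exp(2\mathbb EY_1/Y_*)$. Hence, with probability at least $1-e^{-u}$,
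$$\frac1N\sum_kY_k\le2\,\mathbb EY_1+\frac{uY_*}N. \tag{20}$$

Second, let $\xi_1,\dots,\xi_N$ be i.i.d. in a separable Hilbert space, with $\|\xi_1\|\le\Theta$ and $\mathbb E\|\xi_1\|^2\le v$. The vector Bernstein inequality [15, Theorem A.1 and Lemma A.2] states that, with probability at least $1-2e^{-u}$,
$$\Big\|\frac1N\sum_k\xi_k-\mathbb E\xi_1\Big\|\le\frac{4\Theta u}N+\sqrt{\frac{2vu}N}. \tag{21}$$

*Proof of Lemma 5.* We truncate the coefficient function, as in [15, 18]. Let $\alpha$ represent $f$ with $\mathbb E|\alpha|^2\le B_0^2$. Put $\Theta=B_0\sqrt{N/\Lambda}$ and $\tilde\alpha=\alpha\,\mathbf 1\{|\alpha|\le\Theta\}$. Let $w_f$ correspond to the coefficients $c_k=\tilde\alpha(\omega_k)/N$. Then $\|w_f\|^2=\frac1N\sum_k|\tilde\alpha(\omega_k)|^2$, and (20) with $u=\Lambda$ gives (a).

Truncation changes $f$ at each point by at most $B_0^2/\Theta=B_0\sqrt{\Lambda/N}$. Apply (21) in $L^2(\nu)$ to $\xi_k=\operatorname{Re}[\tilde\alpha(\omega_k)e^{i\langle\omega_k,\cdot\rangle}]$ with $u=\Lambda$. With probability at least $1-2e^{-\Lambda}$,
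$$\|\Delta\|_{L^2(\nu)}^2\le(5+\sqrt2)^2\,\frac{\Lambda B_0^2}N\le\frac{42\Lambda B_0^2}N .$$
Since $126\Lambda J\le m\le N\lambda$, this gives (b). Adding squared bias and variance gives $\mathbb E\Delta(x)^2\le(\Lambda+1)B_0^2/N\le\lambda B_0^2$, which is (c). ∎

*Proof of Lemma 6.* Let
$$\hat P_X(x)=\min_a\Big\{\Big\|\phi(x)-\sum_ja_j\phi(x_j)\Big\|^2+\lambda\|a\|^2\Big\}.$$
Fix $X$ of size $n$, and let $a$ attain the minimum in (2). The variables $Y_k=|e^{i\langle\omega_k,x\rangle}-\sum_ja_je^{i\langle\omega_k,x_j\rangle}|^2$ satisfy
$$Y_k\le2+2n\|a\|^2\le2n(P_X(x)+\lambda)/\lambda .$$
Apply (20) with $u=N\lambda/n\ge m/n$. Except with probability $e^{-m/n}$, we get $\hat P_X(x)\le4(P_X(x)+\lambda)$.

Now draw $X\sim\mu^n$. By Fubini's theorem and Markov's inequality, outside a set of features of probability $4e^{-m/n}\le e^{-\Lambda}$, this bound holds with probability at least $3/4$ over $X$. Fix such features. The definition of the median gives
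$$\mathbb P_X\big(\hat P_X(x)\le4H(x)\big)\ge1/4. \tag{22}$$

We show that $x$ is regular. Inverting (7), with $z=\phi(x)$,
$$z^\top(A+A[V])^{-1}z=\tfrac12z^\top A^{-1}z+\tfrac12\min_{v\in V}\,(z-v)^\top A^{-1}(z-v).$$
In the construction of $A_{S'}$ we always have $A^{-1}\preceq I$. The last minimum is therefore at most $\hat P_X(x)$, where $X$ consists of the selected inputs of the current group.

Call a group *useful* if this value of $\hat P_X(x)$ is at most $4H(x)$. The quantity $(z^\top A^{-1}z-4H(x))_+$ is initially at most $1$, never increases, and is at least halved by each useful group.

The number of selected inputs in a group is binomial with mean $bp/2\ge n$, so it is at least $n$ with probability at least $1/2$ [13]. Additional inputs can only decrease $\hat P_X$. By (22), the first $16\Lambda$ groups are independently useful, each with probability at least $1/8$. Consequently
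$$\mathbb E\,h_{S'}(x)\le4H(x)+(15/16)^{16\Lambda}+\lambda\le4H(x)+2\lambda\le6H(x).\qquad∎$$

**Lemma 12.** Under Assumption 2, $P_n(x)\le C'(n^{-\beta/d_0}+\lambda)$ for all $x\in\Gamma([0,1]^{d_0})$.

*Proof.* We use local polynomial reproduction [25]. Constants may depend on the quantities in Assumption 2. Fix an integer $K>\beta/2$, and choose interior points of the unit cube that are unisolvent for polynomials of degree less than $K$. By continuity, these points have disjoint neighborhoods such that any choice of one point from each is unisolvent, with Lagrange polynomials uniformly bounded on the cube.

Let $x=\Gamma(v)$ and $s=C_1n^{-1/d_0}$. If $s>1$, the claim follows from $P_n\le1$. Otherwise, rescale the neighborhoods into a subcube of side $s$ that contains $v$. Each then has probability at least $cs^{d_0}$. For large $C_1$, a sample $v_1,\dots,v_n$ meets all of them with probability at least $1/2$.

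On this event, the Lagrange weights $a_j$ at $v$ satisfy $\sum_j|a_j|\le C$ and reproduce polynomials of degree less than $K$. The derivatives of order $K$ of $e^{i\langle\omega,\Gamma(\cdot)\rangle}$ are at most $C(1+\|\omega\|)^K$. Taylor's theorem gives
$$\Big|e^{i\langle\omega,x\rangle}-\sum_ja_je^{i\langle\omega,\Gamma(v_j)\rangle}\Big|\le C\min\{1,\ s(1+\|\omega\|)\}^K .$$
By the tail condition, the expected square of the right side is at most $C\int_0^1u^{2K-1}(s/u)^\beta\,du\le Cs^\beta$. Hence $P_X(x)\le C(s^\beta+\lambda)$ with probability at least $1/2$. ∎

## References

[1] W. Anderson and G. Trapp. Shorted operators II. *SIAM J. Appl. Math.*, 1975.

[2] R. Arora, R. Bassily, C. Guzmán, M. Menart and E. Ullah. Differentially private generalized linear models revisited. *NeurIPS*, 2022.

[3] H. Asi, K. Chadha, G. Cheng and J. Duchi. Private optimization in the interpolation regime: faster rates and hardness results. arXiv:2210.17070.

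[4] S. Bombari and M. Mondelli. Privacy for free in the overparameterized regime. arXiv:2410.14787.

[5] G. Brown, M. Gaboardi, A. Smith, J. Ullman and L. Zakynthinou. Covariance-aware private mean estimation without private covariance estimation. *NeurIPS*, 2021.

[6] G. Brown et al. Insufficient statistics perturbation: stable estimators for private least squares. arXiv:2404.15409.

[7] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge, 2006.

[8] K. Chaudhuri, C. Monteleoni and A. Sarwate. Differentially private empirical risk minimization. *JMLR*, 2011.

[9] F. Chen, J. Li, A. Rakhlin and D. Simchi-Levi. Beyond covariance matrix: the statistical complexity of private linear regression. arXiv:2502.13115.

[10] C. Dimitrakakis, B. Nelson, A. Mitrokotsa and B. Rubinstein. Robust and private Bayesian inference. *ALT*, 2014.

[11] C. Dwork and A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.

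[12] A. Goldenshluger and A. Nemirovski. On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.*, 1997.

[13] R. Kaas and J. Buhrman. Mean, median and mode in binomial distributions. *Statist. Neerlandica*, 1980.

[14] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova and A. Smith. What can we learn privately? *SIAM J. Comput.*, 2011.

[15] S. Lanthaler and N. Nelsen. Error bounds for learning with vector-valued random features. *NeurIPS*, 2023.

[16] B. Lee, C. Park and J. Ahn. Optimal differentially private kernel learning with random projection. arXiv:2507.17544.

[17] O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 1991.

[18] C. Liao, D. Needell, H. Schaeffer and A. Xue. Differentially private random feature model. arXiv:2412.04785.

[19] T. Maciazek. Differential privacy of Gaussian process posterior sampling. arXiv:2606.17995.

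[20] K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory*, 1986.

[21] F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

[22] A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.

[23] N. Shor. *Minimization Methods for Non-Differentiable Functions*. Springer, 1985.

[24] Y.-X. Wang, S. Fienberg and A. Smola. Privacy for free: posterior sampling and stochastic gradient Monte Carlo. *ICML*, 2015.

[25] H. Wendland. *Scattered Data Approximation*. Cambridge, 2005.

[26] T. Wenzel, G. Santin and B. Haasdonk. Analysis of target data-dependent greedy kernel algorithms. *Constr. Approx.*, 2023.
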